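# Hidden Predicates in Bayesian Logic Programs on Pedigrees: Existence and Uniqueness

Claude

*Autonomous unpublished manuscript*

A Bayesian logic program describes infinitely many Bayesian networks with one set of clauses. We ask which collections of distributions can be described in this way, and how far the distributions determine the program. We study *pedigree programs*, the recursive programs in which a hidden unary predicate is inherited along an arbitrary finite acyclic graph given by the database.

Consider distributions, one for every such graph, that are consistent under restriction to ancestors and independent across unrelated families. If the number of parents is bounded, then either they come from a program with finitely many hidden states, or the rank of the dependence transmitted through $k$ individuals is $k^{\Omega(k)}$. A single rank inequality tells whether $q$ states suffice. We also show that every pedigree program with densities, discrete or continuous, has a reduced form that is determined up to isomorphism by its observable distributions on all pedigrees. No genericity assumption is needed. For finite tables, minimization takes polynomial time and equivalence is complete for graph isomorphism. Whether tables with negative entries define probabilities on all pedigrees is decidable in polynomial time.

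## 1. Introduction

Bayesian logic programs [KD01] attach conditional densities to definite clauses. Their purpose is to state a probabilistic regularity once and apply it to many domains. The same laws of inheritance hold in every family, and only the facts listing its members change. Kersting and De Raedt prove that a well-defined program specifies a unique distribution, and that the answer to a query depends only on its support network, formed by the atoms it mentions and their ancestors [KD01, Theorems 4.9 and 5.3].

These theorems lead from programs to distributions. Modelling and learning go in the other direction, and they raise two questions.

- *Existence.* Given the distribution of an observable trait in every family, is there a program, possibly with a hidden predicate, that explains them all?
- *Uniqueness.* If so, do the observations determine the hidden predicate and its laws?

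When the domain is a single chain, these are the realization and identifiability problems for hidden Markov models, and the answers are discouraging. Finite rank, the natural necessary condition, does not imply that a finite model exists [Dha63, FR68]. Minimal models need not be unique [Gil59, IAK92]. It is undecidable whether a representation with negative weights defines probabilities at all [Wie08].

Our main contribution is to show that all three difficulties disappear when the clauses have to apply to every pedigree. Let $r(k)$ be the rank of the dependence that $k$ individuals transmit from a pedigree to its extensions (Definition 2.5).

1. Suppose that individuals have at most $a$ parents, that the distributions have the support network property, and that unrelated families are independent. If $r((a+1)\ell)<\ell!$ for one value of $\ell$, then a program with finitely many hidden states generates them. The least number of states is $\lim_k r(k)^{1/k}$ (Theorem 4.1).
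2. Two pedigree programs with densities agree on all pedigrees if and only if their reduced forms are isomorphic (Theorem 5.2). The hidden predicate may be continuous, and no parametric form or nondegeneracy is assumed.
3. For finite tables, uniqueness holds even with negative entries, and pedigrees of explicitly bounded size suffice (Theorem 6.1). This yields algorithms for minimization, equivalence and nonnegativity (Corollary 6.2).

The results concern programs of the shape of the running example of [KD01], where random predicates are unary and the database supplies the graph. All finite pedigrees are admitted, with inbreeding and with any number of siblings. Hidden predicates of higher arity are not covered.

Section 2 fixes the setting, and Section 3 attaches an observable type to each tuple of individuals. Sections 4 and 5 treat existence and uniqueness. Section 6 deals with finite tables and Section 7 gives examples. Related work is discussed in Section 8, and Section 9 concludes. The appendix contains the probabilistic background.

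## 2. Preliminaries

### 2.1. A motivating example: an unobserved genotype

Consider the program

```
g(X) | founder(X).
g(X) | child(X,M,F), g(M), g(F).
o(X) | g(X).
```

The facts over `founder` and `child` describe a family. The phenotype `o` is observed and the genotype `g` is not. A geneticist who sees only phenotypes has to invent the predicate `g`, its domain and its tables. We ask when this is possible, and whether two geneticists could succeed with essentially different inventions.

### 2.2. Pedigrees and programs

Fix a countable set of *clause names*. Each has an arity, and at least one has arity $0$. Observations take values in a standard Borel space $O$, such as a finite set or $\mathbb R$. Let $\mathcal A$ be a countable algebra generating its Borel sets.

**Definition 2.1** *(pedigree).* A *pedigree* is a finite directed acyclic graph in which each node has a clause name, of arity $b$ say, and an ordered list of $b$ distinct parents. Nodes without parents are *founders*. A set of nodes is *closed* if it contains the parents of its members. The least closed set containing $A$ is $\mathrm{cl}(A)$.

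Bold letters denote tuples. The entries of a tuple of nodes are always distinct.

**Definition 2.2** *(program).* A *pedigree program*, or *program*, consists of a standard Borel space $S$ of *states* and, for each clause name $c$ of arity $b$, a probability kernel $K_c$ from $S^b$ to $S\times O$. It is *finite* if $S$ is finite.

On a pedigree $G$, each node $v$ with name $c$ draws its state and observation $(\xi_v,Y_v)$ from $K_c$, given the states of its parents. We write $P_G$ for the distribution of $(Y_v)_{v\in G}$. In the notation of [KD01], the program has the clauses

```
g(X) | c(X,X1,...,Xb), g(X1), ..., g(Xb).
o(X) | c(X,X1,...,Xb), g(X), g(X1), ..., g(Xb).
```

and $G$ is a set of facts that are true with probability one. Several hidden attributes of an individual can be merged into one state. Sexes or other sorts can be recorded in clause names and states, with an error state for ill-sorted nodes and their descendants.

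### 2.3. Models and their rank

The next definition does not mention hidden variables.

**Definition 2.3** *(model).* A *model* $P$ assigns to every pedigree $G$ a probability distribution $P_G$ on $O^G$, subject to two conditions.

1. *Support.* For every isomorphism of $G$ onto a closed subset of $H$, the corresponding marginal of $P_H$ is $P_G$.
2. *Independence.* For disjoint unions, $P_{G\sqcup H}=P_G\otimes P_H$.

Every program generates a model. Two programs are *equivalent* if they generate the same one.

**Definition 2.4** *(test).* A *$k$-extension* is a finite acyclic graph with $k$ numbered *inputs*, which have no names or parents, and *internal nodes*, which have names and parents as in a pedigree. A *$k$-test* is a $k$-extension with evidence $Y_v\in B_v$, where $B_v\in\mathcal A$, at each internal node. The product $TT'$ of two $k$-tests is their disjoint union with corresponding inputs identified.

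Tests may contain founders and may leave inputs unused. There are countably many tests.

**Definition 2.5** *(rank).* A *$k$-past* $(G,\mathbf x,E)$ consists of a pedigree, a $k$-tuple of its nodes and a Borel set $E\subseteq O^G$. Form the matrix with a row for each $k$-past and a column for each $k$-test $T$. Its entry is the probability that both $E$ and the evidence of $T$ hold, in the pedigree obtained by attaching $T$ to $G$ at $\mathbf x$. The rank of this matrix is $r(k)\in\{1,2,\dots,\infty\}$.

Adding an unused input shows that $r$ is nondecreasing. For a program, let $f_T(\mathbf s)$ be the probability of the evidence of $T$ when its inputs have states $\mathbf s$. If there are $q$ states, the matrix entry is $\sum_{\mathbf s}\Pr(E,\xi_{\mathbf x}=\mathbf s)f_T(\mathbf s)$. Hence

$$r(k)\le q^k. \tag{2.1}$$

## 3. Types

Fix a model $P$. We place all pedigrees in one infinite population, where every test can be repeated as often as we like.

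Let $U$ be the set of finite terms $c_i(u_1,\dots,u_b)$, where $c$ is a clause name of arity $b$, $i\in\mathbb Z$, and $u_1,\dots,u_b\in U$ are distinct. Such a term is a node with name $c$ and parents $u_1,\dots,u_b$. Every pedigree is isomorphic to a closed subset of $U$. By the support condition and Kolmogorov's theorem, there is a process $(Y_v)_{v\in U}$ with distribution $P_A$ on each finite closed set $A$.

Let $\sigma$ be the automorphism of $U$ that adds $1$ to the index of every founder occurring in a term. Every term contains a founder. So for finite $A,A'\subseteq U$, the sets $\sigma^jA$ and $A'$ are disjoint for all large $j$.

A *run* of a test $T$ at $\mathbf x$ is a copy of $T$ in $U$ with inputs $\mathbf x$ and internal nodes outside $\mathrm{cl}(\mathbf x)$. Its *indicator* is $1$ if its evidence holds and $0$ otherwise. Runs are *disjoint* if they share no internal nodes.

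The average indicator of $m$ disjoint runs converges in $L^2$, as $m\to\infty$, to a *success rate* $\varphi_T(\mathbf x)$ that does not depend on the runs chosen. This fact and the next lemma are proved in Appendix A. The *type* of $\mathbf x$ is the random vector

$$\tau(\mathbf x)=(\varphi_T(\mathbf x))_T .$$

For a finite closed set $A$, let $\mathcal F_A$ be the $\sigma$-algebra generated by the observations in $A$ and the types of all tuples in $A$.

**Lemma 3.1** *(success rates). The following hold, with equalities understood almost surely.*

1. *If $\mathbf x$ lies in $A$ and a run of $T$ at $\mathbf x$ has its internal nodes outside $A$, then its indicator $I$ satisfies $\mathbb E[I\mid\mathcal F_A]=\varphi_T(\mathbf x)$.*
2. *We have $\varphi_{TT'}=\varphi_T\varphi_{T'}$. The type of a reordered subtuple of $\mathbf x$ is a fixed coordinate projection of $\tau(\mathbf x)$.*
3. *Let $A\subseteq A'$ be finite and closed, let $\mathbf u$ lie in $A'$, and let $J$ be the indicator of evidence $Y_v\in B_v\in\mathcal A$ for $v\in A'\setminus A$. Let $\mathbf x$ list the nodes of $A$ that occur in $\mathbf u$ or are parents of nodes of $A'\setminus A$. Then*
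$$\mathbb E[J\varphi_T(\mathbf u)\mid\mathcal F_A]=\varphi_{T'}(\mathbf x),$$
*where $T'$ consists of $A'\setminus A$, with its evidence, followed by $T$.*
4. *If $A$ and $A'$ are disjoint, then $\mathcal F_A$ and $\mathcal F_{A'}$ are independent. The joint distribution of all types is invariant under $\sigma$.*

By part 2, every polynomial in the coordinates of a type is a linear combination of success rates.

Let $\Theta_k$ be the union, over all $k$-tuples $\mathbf x$, of the supports of the distributions of $\tau(\mathbf x)$ in the product topology. Almost surely, every $k$-tuple has its type in $\Theta_k$.

**Lemma 3.2** *(rank counts types). We have $r(k)=|\Theta_k|$, where both sides may be infinite.*

*Proof.* Embed a past $(G,\mathbf x,E)$ in $U$. By Lemma 3.1(1), its row is $\mathbb E[1_E\,\tau(\mathbf x)]$. This gives $r(k)\le|\Theta_k|$.

Conversely, let $t_1,\dots,t_N\in\Theta_k$ be distinct, with $t_j$ in the support of $\tau(\mathbf x_j)$. Choose polynomials $p_i$ with $p_i(t_j)=1[i=j]$. By continuity, the matrix

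$$Q_{ih}=\sum_{j=1}^N\mathbb E\big[p_i(\tau(\mathbf x_j))\,p_h(\tau(\mathbf x_j))\big]$$

is positive definite. Each number $\mathbb E[\varphi_T(\mathbf x_j)\varphi_{T'}(\mathbf x_j)]$ is an entry of the matrix of Definition 2.5: its row is $\mathrm{cl}(\mathbf x_j)$ together with a successful run of $T$, and its column is $T'$. So $Q$ arises from that matrix by taking linear combinations of rows and of columns. Therefore $r(k)\ge N$. $\square$

## 4. Existence of Finite Programs

**Theorem 4.1** *(existence). Suppose that all arities are at most $a$, where $a\ge1$. For every model $P$, exactly one of the following holds.*

1. *A finite program generates $P$. If $n$ is the least possible number of states, then $p^{\,k-a(p-1)}\le r(k)\le n^k$ for all $k$ and all integers $1\le p\le n$.*
2. *$r((a+1)\ell)\ge\ell!$ for all $\ell$.*

The alternatives exclude each other by (2.1). In Sections 4.1–4.3 we assume that

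$$r((a+1)\ell)<\ell! \tag{4.1}$$

for some $\ell$, and we construct a program. Its states will be classes of interchangeable individuals.

### 4.1. Interchangeable individuals

Write $x\approx y$ if $\tau(x,\mathbf w)=\tau(y,\mathbf w)$ for all $a$-tuples $\mathbf w$ avoiding $x$ and $y$. This is a random relation on $U$.

**Lemma 4.2** *(classes). Under (4.1), the following hold almost surely.*

1. *The relation $\approx$ is an equivalence with fewer than $\ell$ classes. If it has at least $p$ classes, then $r(k)\ge p^{\,k-a(p-1)}$ for all $k$.*
2. *The type of a tuple of length at most $a+1$ depends only on the classes of its entries.*
3. *For every finite $A\subseteq U$, each class contains infinitely many nodes whose closures are disjoint from $A$.*

*Proof.* For a finite set $W$ and $x\notin W$, the *profile* of $x$ over $W$ is the function $\mathbf w\mapsto\tau(x,\mathbf w)$ on the $a$-tuples in $W$. There are finitely many profiles over $W$, since $\Theta_{a+1}$ is finite. Call a profile *large* if infinitely many nodes have it.

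*Step 1: there are few large profiles.* Suppose that there are $p$ large profiles over $W$. Any $p$ distinct functions can be separated by at most $p-1$ arguments. Here these arguments involve a set $W_0$ of at most $a(p-1)$ nodes. For $k\ge a(p-1)$, form a $k$-tuple by listing $W_0$ and then $k-|W_0|$ further nodes, each with any of the $p$ profiles. Different choices of profiles give different types. By Lemma 3.2,

$$r(k)\ge p^{\,k-a(p-1)}. \tag{4.2}$$

For smaller $k$ this inequality is trivial. Taking $p=\ell$ would give $r((a+1)\ell)\ge\ell^{\ell+a}$, contrary to (4.1).

We may therefore choose $W$ with the greatest number $m<\ell$ of large profiles. Let $C_1,\dots,C_m$ be the sets of nodes having them. These sets cover all but finitely many nodes. For any $a$-tuple $\mathbf w$, maximality applied to $W\cup\mathbf w$ shows that $\tau(x,\mathbf w)$ takes one value $t_i(\mathbf w)$ for all but finitely many $x\in C_i$. Thus the large profiles over any finite set are exactly the restrictions of $t_1,\dots,t_m$.

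*Step 2: every profile that occurs is large.* Call $(x,V)$ *exceptional* if the profile of $x$ over $V$ is not large. For fixed $(x,V)$, the events that $(\sigma^jx,\sigma^jV)$ is exceptional form a stationary sequence. By Poincaré's recurrence theorem, almost surely the existence of one exceptional pair implies that there are infinitely many, $(x_j,V_j)$, with the sets $\{x_j\}\cup V_j$ pairwise disjoint.

Passing to a subsequence, we may assume that all $x_j$ lie in one set $C_i$. Each $V_j$ contains an $a$-tuple $\mathbf w_j$ with

$$\tau(x_j,\mathbf w_j)\ne t_i(\mathbf w_j).$$

Passing to a further subsequence, we may assume that

$$\tau(x_h,\mathbf w_j)=t_i(\mathbf w_j)\qquad\text{for all }h>j.$$

So $\mathbf w_1,\dots,\mathbf w_\ell$ distinguish any two of $x_1,\dots,x_\ell$. As $\pi$ ranges over the permutations of $\{1,\dots,\ell\}$, the tuples

$$(\mathbf w_1,\dots,\mathbf w_\ell,x_{\pi(1)},\dots,x_{\pi(\ell)})$$

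have $\ell!$ different types. This contradicts (4.1).

*Step 3: the classes.* By Step 2, the profile of a node $x$ over any finite set avoiding $x$ is a restriction of some $t_i$. As there are finitely many indices, one index works for all these sets. Colour $x$ with such an index. The nodes of $C_i$ necessarily get colour $i$, so each colour is used infinitely often.

Replacing one entry of an $(a+1)$-tuple by a new node of the same colour preserves the type. Two tuples with the same colours can be transformed in this way into a common tuple. So types of length at most $a+1$ depend only on colours.

Nodes of the same colour are therefore related by $\approx$. Two different colours are distinguished by a tuple in $W$, and hence by every tuple coloured like it. So the colours are exactly the classes of $\approx$. Together with (4.2), this proves parts 1 and 2.

*Step 4: unrelated representatives.* Fix $v$. The partition that $\approx$ induces on the sequence $(\sigma^jv)_{j\in\mathbb Z}$ is stationary. The probability that $j$ is the last index of its class is thus independent of $j$. Fewer than $\ell$ indices can be last, so this probability is zero. Hence $v\approx\sigma^jv$ for infinitely many $j>0$, which proves part 3. $\square$

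### 4.2. Recognizing interchangeability by tests

The definition of $\approx$ quantifies over the whole population. The next lemma reduces it to a property of the type of a pair. This is what allows us to pass from parents to children without increasing the length of the tuples.

**Lemma 4.3.** *Under (4.1), there are finitely many $2$-tests $T_i$ and real numbers $\alpha_i$ such that, almost surely, for all $x\ne y$,*

$$1[x\approx y]=\sum_i\alpha_i\varphi_{T_i}(x,y).$$

*Proof.* Let $A=\mathrm{cl}(x,y)$. Take an $(a+1)$-test $T$ and a pedigree $F$ with a marked $a$-tuple. For a closed copy of $F$ disjoint from $A$, with marked tuple $\mathbf w$, put

$$D=\big(\varphi_T(x,\mathbf w)-\varphi_T(y,\mathbf w)\big)^2 .$$

By Lemma 3.1(2,3), $\mathbb E[D\mid\mathcal F_A]=d(\tau(x,y))$ for a linear form $d$ that depends only on $T$ and the marked pedigree $F$. For two disjoint copies of $F$, the same lemma gives $\mathbb E[DD'\mid\mathcal F_A]=d(\tau(x,y))^2$. So the averages of $D$ over disjoint copies converge in $L^2$ to $d(\tau(x,y))$.

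If $x\approx y$, then all the variables $D$ vanish. Hence, almost surely on this event, all the forms $d$ vanish at $\tau(x,y)$.

If $x\not\approx y$, then by Lemma 4.2(2,3) some tuple whose closure is disjoint from $A$ distinguishes $x$ from $y$. So one of the countably many variables $D$ is positive. A nonnegative variable vanishes almost surely where its conditional expectation does. Hence the corresponding form $d$ is positive at $\tau(x,y)$.

Thus $1[x\approx y]$ is a fixed function of $\tau(x,y)$. On the finite set $\Theta_2$ this function is a polynomial, and so it is a linear combination of success rates. $\square$

### 4.3. Constructing the program

*Proof of Theorem 4.1.* Let $A$ be finite and closed, let $(\mathbf x,z)$ be a tuple in $A$, and let $v\notin A$ have name $c$ and parents $\mathbf x$. By Lemmas 4.3 and 3.1(3), for $B\in\mathcal A$,

$$\Pr(v\approx z,\ Y_v\in B\mid\mathcal F_A)=\kappa_{c,B}(\tau(\mathbf x,z)), \tag{4.3}$$

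where $\kappa_{c,B}$ is a fixed linear form. The tuple $(\mathbf x,z)$ has length at most $a+1$. So the right side depends only on the classes of its entries.

It remains to give the classes names. Let $n<\ell$ be the greatest number of classes that occurs with positive probability. All classes are infinite. So there is a fixed tuple $\mathbf z$ of nodes $z_{i,h}$, with $1\le i\le n$ and $0\le h\le a$, such that with positive probability

$$z_{i,h}\approx z_{i',h'}\iff i=i'.$$

The type $\tau(\mathbf z)$ has finitely many values by (4.1), and it determines this pattern by Lemma 4.3. Choose an event $R=\{\tau(\mathbf z)=t\}$ of positive probability on which the pattern holds. Put $Z=\mathrm{cl}(\mathbf z)$, so that $R\in\mathcal F_Z$. Almost surely on $R$, each node $v$ is equivalent to exactly one $z_{i,0}$. Call this index $s(v)$.

The program has states $1,\dots,n$. To define $K_c(\cdot\mid i_1,\dots,i_b)$, take $v\notin Z$ with name $c$ and parents $z_{i_1,1},\dots,z_{i_b,b}$, and use the distribution of $(s(v),Y_v)$ given $R$. By (4.3),

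$$K_c(\{i\}\times B\mid i_1,\dots,i_b)=\kappa_{c,B}\big(\tau(z_{i_1,1},\dots,z_{i_b,b},z_{i,0})\big)\quad\text{on }R, \tag{4.4}$$

since the right side is constant on $R$.

Now embed any pedigree $G$ as a closed set disjoint from $Z$. List its nodes $v_1,v_2,\dots$ with parents first, and put $A_j=Z\cup\{v_1,\dots,v_j\}$. On $R$, the variable $s(v_j)$ is $\mathcal F_{A_j}$-measurable by Lemma 4.3. Suppose that $v_j$ has name $c$ and parents $\mathbf x$. By (4.3), (4.4) and Lemma 4.2(2), the conditional distribution of $(s(v_j),Y_{v_j})$ given $\mathcal F_{A_{j-1}}$ is, on $R$, equal to $K_c(\cdot\mid s(\mathbf x))$.

So, given $R$, the observations on $G$ are distributed as the program prescribes. They are independent of $R$ by Lemma 3.1(4). Hence the program generates $P$.

Lemma 4.2(1) gives the lower bounds on $r(k)$. Comparing the bound for $p=n$ with (2.1) shows that no program has fewer than $n$ states. $\square$

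### 4.4. Consequences

**Corollary 4.4** *(number of states). A model is generated by a program with at most $q$ states if and only if $r(k)\le q^k$ for all $k$. No bound on the arities is needed for this. If the arities are at most $a$, where $a\ge2$, then the single value $k=3(a+1)q^{a+1}$ suffices.*

*Proof.* Necessity is (2.1). For bounded arities, put $\ell=3q^{a+1}$ and $k=(a+1)\ell$. Then $\ell!>(\ell/e)^\ell>q^k\ge r(k)$, so a finite program exists. If it needed more than $q$ states, Theorem 4.1 would give $r(k)\ge(q+1)^{k-aq}$. This exceeds $q^k$, because

$$(1+1/q)^k\ge2^{k/q}>2^{aq^2}\ge(q+1)^{aq}.$$

For unbounded arities, note that Lemmas 4.2 and 4.3 use only (4.1). For every $a$ they give a relation $\approx_a$, which has at most $q$ classes by (4.2). These relations become finer as $a$ grows, and each is given by a function on the finite set $\Theta_2$. So they coincide for all large $a$.

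Carry out the construction of Section 4.3 for each large $a$, extending the tuple $\mathbf z$ and choosing $R_{a+1}\subseteq R_a$. By (4.4), kernels already defined do not change. Every pedigree uses only finitely many clause names, so the resulting kernels generate $P$. $\square$

Unbounded arities are what combining rules produce, with one clause name for each finite collection of ground clauses. In that case the corollary gives kernels, but it does not assert that one algorithm computes them all.

The hypothesis of Theorem 4.1 also follows from an approximate condition. A *$k$-summary* with $N$ messages assigns a random message to each $k$-past of positive probability. To each message and each $k$-extension it assigns a distribution of the observations at the internal nodes. It has *error* $\varepsilon$ if the resulting prediction is always within total variation distance $\varepsilon$ of the true conditional distribution.

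**Corollary 4.5** *(approximate summaries). Let the arities be at most $a$, where $a\ge1$. Suppose that for some $\ell$ and $\varepsilon<1$, a model has an $(a+1)\ell$-summary with error $\varepsilon$ and fewer than $(1-\varepsilon)\ell!$ messages. Then a finite program generates the model exactly.*

*Proof.* We show that every $k$-summary has $N\ge(1-\varepsilon)r(k)$. Take distinct $t_1,\dots,t_L\in\Theta_k$, with $t_i$ in the support of $\tau(\mathbf x_i)$. Choose $\delta>0$ and finitely many tests on which any two of these types differ by more than $4\delta$ in the maximum norm. Let $F_m$ be the extension consisting of $m$ copies of each test. The events $D_i$ that its success frequencies are within $2\delta$ of $t_i$ are disjoint.

The $i$-th past consists of $\mathrm{cl}(\mathbf x_i)$ and a separate copy of $F_m$. Its event $E_i$ says that the frequencies in that copy are within $\delta$ of $t_i$. As $m\to\infty$, the frequencies in both copies converge to the success rates. So $\Pr(E_i)$ stays bounded away from $0$, and $\Pr(D_i\mid E_i)\to1$.

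The predicted probabilities of $D_i$ given the $i$-th past sum to at most $N$, because each message contributes at most $1$. Hence $L(1-\varepsilon)\le N$. Now apply Lemma 3.2 and Theorem 4.1. $\square$

## 5. Uniqueness of the Hidden Predicate

We now allow continuous states and arbitrary arities. A program *has densities* if there is a $\sigma$-finite measure $\lambda_0$ on $S$ such that $K_c(\,\cdot\times O\mid\mathbf s)\ll\lambda_0$ for all $c$ and $\mathbf s$. This covers all programs with countably many states, as well as the Gaussian height program of [KD01]. Nothing is required of the observations.

Run such a program on $U$. Fix positive weights $p_v$ with sum $1$, the same for all programs, and let $\lambda$ be the corresponding mixture of the distributions of the states $\xi_v$. We use two facts.

- **(D1)** The measure $\lambda^k$ is a countable mixture of distributions of $\xi_{\mathbf x}$, with tuples and weights that do not depend on the program. To see this, place the $k$ entries in disjoint copies of their closures.
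- **(D2)** The distribution of every $\xi_{\mathbf x}$ is absolutely continuous with respect to $\lambda^k$. Indeed, it is absolutely continuous with respect to $\lambda_0^k$, by induction along the closure of $\mathbf x$. Moreover, each state lies almost surely in $\{d\lambda/d\lambda_0>0\}$, where $\lambda_0\ll\lambda$.

The last observation and (D1) also give $K_c(\,\cdot\times O\mid\mathbf s)\ll\lambda$ for almost every $\mathbf s$. Here and below, "almost every" refers to powers of $\lambda$.

**Definition 5.1** *(reduced program).* A *quotient map* from a program $M$ with densities to another such program $M'$ is a Borel map $\pi:S\to S'$ with

$$(\pi\times\mathrm{id})_*K_c(\cdot\mid\mathbf s)=K'_c(\cdot\mid\pi(\mathbf s)) \tag{5.1}$$

for all $c$ and almost every $\mathbf s$. It is an *isomorphism* if it is injective on a Borel set of full measure. The program $M$ is *reduced* if all its quotient maps are isomorphisms.

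By (D2) and induction along pedigrees, a quotient map carries the process of states and observations of $M$ to that of $M'$. So the programs are equivalent and $\pi_*\lambda=\lambda'$. Using (D1) for the inputs of a test, the same induction gives

$$f_T(\mathbf s)=f'_T(\pi(\mathbf s))\quad\text{for almost every }\mathbf s. \tag{5.2}$$

**Theorem 5.2** *(uniqueness).*

1. *Every program with densities has a quotient map to a reduced program with densities.*
2. *Two reduced programs with densities are equivalent if and only if they are isomorphic.*

*Proof.* Define the *behaviour* of a state by

$$\rho(s)=\big(f_T(s,\cdot)\big)_T\ \in\ H=\prod_T L^2(\lambda^{k_T-1}),$$

where $T$ ranges over the tests with $k_T\ge1$ inputs. The space $H$ is Polish and $\rho$ is Borel. The $\sigma$-algebra $\mathcal S$ generated by $\rho$ is also generated by the functions

$$h_{T,u}(s)=\int f_T(s,\mathbf z)\,u(\mathbf z)\,d\lambda^{k_T-1}(\mathbf z),$$

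with $u$ bounded and Borel. These functions include the constants. They are closed under products, as one sees by gluing two tests at their first input only.

*Step 1: $\rho$ is a quotient map.* Every $h_{T,u}$ is $\mathcal S$-measurable. Hence $f_T$ is unchanged by conditional expectation onto $\mathcal S$ in its first argument. The inputs of a test can be permuted, so the same holds in each argument. Thus $f_T$ is almost everywhere a function of the behaviours of its arguments.

Given $T$, $c$ and $B\in\mathcal A$, form $T'$ by turning the first input of $T$ into an internal node with name $c$, evidence $B$, and new inputs as parents. Then

$$\int h_{T,u}(s)1_B(y)\,K_c(ds,dy\mid\mathbf s)=\int f_{T'}(\mathbf s,\mathbf z)\,u(\mathbf z)\,d\lambda^{k_T-1}(\mathbf z).$$

The right side is almost everywhere a function of $\rho(\mathbf s)$. By the monotone class theorem, so is the mass that $(\rho\times\mathrm{id})_*K_c(\cdot\mid\mathbf s)$ gives to any Borel set.

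Draw $\mathbf s$ from the appropriate power of $\lambda$ and $(s,y)$ from $K_c(\cdot\mid\mathbf s)$. Let $K'_c$ be a regular conditional distribution of $(\rho(s),y)$ given $\rho(\mathbf s)$. Checking a countable generating algebra gives (5.1) with $\pi=\rho$. The state marginal of $K'_c$ is absolutely continuous with respect to $\rho_*\lambda$ for almost every argument, and we redefine $K'_c$ on the remaining null set so that this holds everywhere. We obtain a program $M/\rho$ with densities.

*Step 2: reduced programs.* For any quotient map $\pi$, equation (5.2) gives

$$\rho(s)=\pi^*\big(\rho'(\pi(s))\big)\quad\text{for almost every }s,$$

where $\pi^*$ composes each function with $\pi$ in all its arguments. So if $\rho$ is injective on a set of full measure, then so is every quotient map, and $M$ is reduced. The converse follows from Step 1.

Taking $\pi=\rho$ shows that the behaviour map $\rho'$ of $M/\rho$ has a left inverse almost everywhere. Hence $M/\rho$ is reduced. This proves part 1.

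*Step 3: coordinates for the states.* Let $M$ be reduced, and draw $z=(z_1,z_2,\dots)$ independently from $\lambda$. With $I$ and $J$ ranging over tuples of distinct indices of the appropriate lengths, put

$$e_z(s)=\big(f_T(s,z_I)\big)_{T,I},\qquad \theta(z)=\big(f_T(z_J)\big)_{T,J}.$$

Both take values in countable powers of $[0,1]$ that do not depend on $M$.

For fixed $s$, $T$ and $u$, the average of $f_T(s,z_I)u(z_I)$ over consecutive disjoint blocks $I$ converges almost surely to $h_{T,u}(s)$. Let $u$ range over countable $L^2$-dense sets of bounded functions, and apply Fubini's theorem. For almost every $z$, the value $e_z(s)$ determines $\rho(s)$ on a Borel set of states of full measure. By Step 2, $e_z$ is then injective on such a set. Fix a Borel set of full measure of such sequences $z$, and call them *good*.

*Step 4: matching two programs.* Let $M$ and $M'$ be reduced and equivalent. Each mixed moment of $\theta(z)$ has the form $\int f_T\,d\lambda^k$ for a glued test $T$. By (D1), it is determined by the common model. So $\theta(z)$ and $\theta'(z')$ have the same distribution. The images of the two good sets are analytic sets of full measure, and therefore they intersect. Fix good $z$ and $z'$ with $\theta(z)=\theta'(z')$.

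Run $M$ on a pedigree $G$. The distribution of $(e_z(\xi_v),Y_v)_{v\in G}$ is determined by the numbers

$$\mathbb E\Big[\prod_{v\in G}1_{B_v}(Y_v)\prod_j f_{T_j}(\xi_{v_j},z_{I_j})\Big].$$

Each is a coordinate of $\theta(z)$: it belongs to the test whose internal nodes are those of $G$ and of the attached tests $T_j$. So this distribution equals that of $(e'_{z'}(\xi'_v),Y'_v)_{v\in G}$.

In particular, $e_z$ and $e'_{z'}$ map $\lambda$ and $\lambda'$ to the same measure. Injective Borel maps have Borel images and Borel inverses [Kec95, Section 15]. Thus $\pi=(e'_{z'})^{-1}\circ e_z$ is a Borel injection on a set of full measure, and it carries the process of $M$ to that of $M'$. Comparing the conditional distributions of a node given its parents, and using (D1), yields (5.1). So $\pi$ is an isomorphism. The converse implication was noted after Definition 5.1. $\square$

Consequently, all programs with densities that explain the same observations share one hidden predicate as a quotient. They differ only by a renaming of its values and by additional state that has no observable effect.

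## 6. Computing with Finite Tables

In this section the set of clause names and the set $O$ are finite, and the arities are at most $a$, where $a\ge1$.

A *weighted program* has a finite state set $S$ and real tables $w_c(s,y\mid\mathbf s)$ with $\sum_{s,y}w_c(s,y\mid\mathbf s)=1$. Entries may be negative. Multiplying entries and summing over states defines signed measures $P_G$ and functions $f_T$ as before. An isomorphism is a bijection of states that preserves all entries.

The *reachable* states form the least set that contains $s$ whenever it contains the entries of $\mathbf s$ and some $w_c(s,y\mid\mathbf s)$ is nonzero. A *lumping* is a partition of $S$ such that, for each block $D$ and all $c,y$, the sum $\sum_{s\in D}w_c(s,y\mid\mathbf s)$ depends only on the blocks of the entries of $\mathbf s$.

The coarsest lumping is found by refinement. Start with one block. In each round, split the blocks according to the values of all functions

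$$x\ \mapsto\ \sum_{s\in D}w_c(s,y\mid s_1,\dots,s_{j-1},x,s_{j+1},\dots,s_b), \tag{6.1}$$

where $D$ is a current block. Every lumping refines each of these partitions. After at most $|S|-1$ rounds the partition is stable, and it is then a lumping.

Deleting unreachable states preserves all $P_G$, and so does merging the blocks of a lumping. Repeating both operations until neither changes the program gives a *normal form*. For explicit rational tables this takes polynomial time. Nonnegative tables remain nonnegative.

**Theorem 6.1** *(bounded pedigrees suffice). Let $q\ge2$. If two weighted programs with at most $q$ states agree on all pedigrees with at most $2q^{(2a+2)q}$ nodes, then their normal forms are isomorphic. In particular, they agree on all pedigrees.*

*Proof.* Let $M$ and $M'$ be the normal forms, with $n=|S|\ge|S'|$. An *expression* is a linear combination of tests with common inputs, and it can be evaluated in either program. Its *size* is the greatest number of internal nodes in one of its tests. The size of a product is at most the sum of the sizes of its factors.

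*Step 1: recognizing the states of $M$.* Take an input $x$ and *reference inputs* $(s,h)$, for $s\in S$ and $1\le h\le a$. For each block $D$ of each refinement round, we construct an expression $\delta_D$ whose value in $M$ is $1[x\in D]$ when every reference $(s,h)$ has state $s$.

For the initial block, use the empty test. Given $\delta_D$, we express (6.1) as follows. Create a node with name $c$ and evidence $y$, with parent $x$ in position $j$ and parent $(s_h,h)$ in each other position $h$, and apply $\delta_D$ to this node. The indicator of a block in the next round is a product of at most $n-1$ affine functions of these expressions and the previous indicators.

So if $L_t$ is the greatest size in round $t$, then $L_{t+1}+1\le n(L_t+1)$. The final blocks are singletons. We obtain expressions $\delta_i$, for $i\in S$, of size less than $n^{n-1}$.

*Step 2: a pedigree containing every state.* All states are reachable. So they can be ordered such that each $s$ has a nonzero entry $w_{c_s}(s,y_s\mid s_1,\dots,s_b)$ in which $s_1,\dots,s_b$ precede $s$.

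Let $G$ have nodes $(s,h)$ for $s\in S$ and $-a\le h\le a$. The node $(s,h)$ has name $c_s$ and parents $(s_1,1),\dots,(s_b,b)$. Fix the observation $y_s$ at this node. The assignment of states $\zeta(s,h)=s$ then has a nonzero weight $W$.

*Step 3: checks.* The following expressions have the nodes of $G$ as inputs and size at most $n^{n-1}$:

- (i) each $\delta_i$, applied to each node with $h\le0$, using the nodes with $h>0$ as references;
- (ii) each $\delta_i$, applied to each node with $h\ge0$, using the nodes with $h<0$ as references;
- (iii) for all $c,y,i$ and $\mathbf s$, a new child of $(s_1,-1),\dots,(s_b,-b)$ with name $c$ and evidence $y$, followed by $\delta_i$ with the references of (i).

An assignment $\eta$ of states of $M$, or of states of $M'$, to $G$ *passes* if all checks have the same values at $\eta$ as at $\zeta$.

Suppose that $\eta$ passes. By (i), $\eta(s,h)\ne\eta(s',h')$ whenever $s\ne s'$ and $h,h'\le0$. At most $n$ states are available. So $\pi(s)=\eta(s,0)$ is a bijection, and $\eta(s,h)=\pi(s)$ for $h\le0$. By (ii), the same holds for $h\ge0$. Now (i) says that $\delta_i$, with the references given by $\eta$, is the indicator of $\pi(i)$. Hence (iii) says that $\pi$ preserves all table entries.

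*Step 4: separation.* Suppose that $M$ and $M'$ are not isomorphic. Then no assignment in $M'$ passes. The passing assignments in $M$ include $\zeta$ and are images of $\zeta$ under automorphisms, so each has weight $W$.

For each failing assignment, choose an affine function of one check that is $0$ there and $1$ at $\zeta$. There are at most $2n^{(2a+1)n}$ such assignments. The product of the chosen functions is an expression $e$ that equals the indicator of passing in both programs.

Attach $e$ to $G$, with the fixed observations, and sum over all states. The result is a positive multiple of $W$ in $M$, and it is $0$ in $M'$. So the programs differ on a pedigree with at most

$$(2a+1)n+2n^{(2a+1)n}\,n^{n-1}\le2q^{(2a+2)q}$$

nodes, contrary to the hypothesis. $\square$

**Corollary 6.2** *(algorithms). For programs given by explicit rational tables:*

1. *An equivalent program with the least number of states can be computed in polynomial time.*
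2. *Equivalence is complete for graph isomorphism under polynomial-time reductions. In particular, it is decidable in quasipolynomial time.*
3. *A weighted program is nonnegative on all pedigrees if and only if its normal form has no negative entry. This is decidable in polynomial time.*

*Proof.* (1) By Theorem 6.1, all equivalent finite programs have isomorphic normal forms. Normalization never adds states.

(2) Equivalence reduces to isomorphism of normal forms. These are explicitly given finite structures, so their isomorphism problem reduces to graph isomorphism, which has a quasipolynomial algorithm [Bab16].

Conversely, given a nonempty graph, take its vertices as states. Founders get a uniformly random state and a fixed observation. A binary clause copies the state of the first parent, and its observation tells whether the two parent states are equal, adjacent or neither. This program is in normal form. Two such programs are isomorphic exactly when the graphs are.

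(3) A nonnegative normal form clearly gives nonnegative $P_G$. Conversely, if all $P_G$ are nonnegative, they form a model. The proof of (2.1) applies to signed weights, so $r(k)\le|S|^k$. By Theorem 4.1, some finite program with nonnegative tables generates this model. By Theorem 6.1, its normal form is isomorphic to that of the given program. $\square$

## 7. Examples

### 7.1. A continuous genotype behind a binary trait

Take the height program of [KD01]. Founders have distribution $\mathcal N(175,60)$, and a child of parents with heights $s$ and $z$ has distribution $\mathcal N((s+z)/2,60)$. Suppose that we observe only whether a height exceeds $180$.

For every $z$, the probability that a child exceeds $180$ is strictly increasing in $s$. So the behaviour map is injective and the program is reduced. By Theorem 5.2, every program with densities that reproduces these binary observations on all pedigrees has a quotient map to the height program. The bits alone force a real-valued hidden attribute that, in suitable coordinates, is inherited by averaging with Gaussian noise.

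### 7.2. Surnames

Use founders and one binary clause. Each founder has a surname of its own, and a child takes the surname of its first parent. The observation at a child tells whether its parents have the same surname. Founders have a fixed observation.

This defines a model. The type of a $k$-tuple corresponds to its partition by surname, and every partition occurs. So $r(k)$ is the $k$-th Bell number, which is $k^{\Theta(k)}$. All ranks are finite, yet no finite program generates the model. The order $k^{\Omega(k)}$ in Theorem 4.1 therefore cannot be improved. Dependence on kinship of this kind is what Step 2 of Lemma 4.2 excludes.

### 7.3. Exponentially large pedigrees can be necessary

Use founders and two unary clauses $c_1,c_2$. The states are a sink and the triples $(i,b_1,b_2)$, with a level $1\le i\le d$ and two bits. The *secret* of a triple is $b_1\oplus b_2$.

A founder gets level $d$ and uniformly random bits with secret $\beta$. For $i>1$, a $c_j$-child of $(i,b_1,b_2)$ gets level $i-1$ and uniformly random bits with secret $b_j$. For $i=1$, it has observation $b_j$ and enters the sink. Children of the sink stay there, and all other observations are $0$.

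The programs with $\beta=0$ and $\beta=1$ differ on the complete binary tree of depth $d$, where the parity of the observations is $\beta$.

Call a node of level $1$ *complete* if it has children under both clauses. Call a node of higher level complete if it has complete children under both clauses. By induction, the observations below an incomplete node depend on at most one of its bits. That bit is uniform whatever the secret is. A complete founder needs at least $2^d$ descendants. So these two programs, with $4d+1$ states, agree on all pedigrees with at most $2^d$ nodes. Any bound in Theorem 6.1 must therefore be at least exponential in $q$.

## 8. Related Work

### 8.1. First order probabilistic models

Kersting and De Raedt [KD01] assess expressive power through translations from other formalisms, and they leave learning to future work. Theorem 4.1 is a converse to their support network theorem for pedigree programs. Theorem 5.2 identifies what a learner of such programs can recover.

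Jaeger and Schulte [JS20] characterize projective relational models using the Aldous–Hoover theory of exchangeable arrays. Jung, Lee, Staton and Yang [JLSY18] represent exchangeable arrays indexed by a fixed directed acyclic graph. In our setting the graph varies with the database and has unbounded depth, and the same hidden predicate must serve in every generation.

### 8.2. Connection ranks and graph limits

The closest predecessor of Theorem 4.1 is the theorem of Freedman, Lovász and Schrijver [FLS07]. It identifies the reflection positive graph parameters of exponentially bounded connection rank with weighted homomorphism functions. We take from it the algebra of glued tests and the idea of choosing a finite set that splits the other nodes as finely as possible.

Lovász and Szegedy [LS10] treat normalized, multiplicative, reflection positive parameters with finite second connection rank. They show that the ranks grow either exponentially or like $2^{\Theta(k^2)}$. In both works the hidden states of the representing model are drawn independently. Under recursion, states are produced from other states, and individuals are not exchangeable. Section 7.2 shows that an intermediate growth rate then appears. Lemmas 4.2 and 4.3 deal with kinship and inheritance, respectively. The permutation count in Lemma 4.2 follows the tradition of the exponential-to-factorial jump for hereditary classes [SZ94, LT22].

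Lovász [Lov06] proved that homomorphism functions determine twin-free weighted graphs, and Cai and Govorov [CG20] extended this to signed vertex weights. Borgs, Chayes and Lovász [BCL10] proved uniqueness for graph limits. The random reference points in the proof of Theorem 5.2 are their idea. Our uniqueness theorems extend these methods to kernels that create new hidden states recursively.

### 8.3. Hidden Markov models and probabilistic testing

For chains, Heller [Hel65] characterizes realizability by the existence of an invariant polyhedral cone. Identifiability and efficient minimal realization are known for generic parameters [AMR09, HGKD16]. The problem of negative probabilities is reviewed in [SAM+20]. Our results hold for all parameter values, at the price of requiring distributions on all pedigrees.

That repeating experiments on one state exposes more than a single trace is the idea behind the probabilistic testing of Larsen and Skou [LS91]. It was extended to continuous state spaces in [BMOW05]. For unary clauses, Theorem 5.2 is close to these testing characterizations of bisimulation. With several parents, a state can be tested only against mates whose states are themselves hidden. This is why reference individuals, and graph isomorphism, enter.

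## 9. Conclusion

For pedigree programs, the observable distributions settle both questions of the introduction. Support, independence and one rank inequality characterize the models with a given finite number of hidden states, provided the number of parents is bounded. Whenever a program with densities exists, its reduced form is unique.

Three problems remain open here. We have no intrinsic characterization of the models generated by continuous programs with densities. We do not know an analogue of Theorem 4.1 for hidden predicates of higher arity. Finally, identifiability does not give efficient learning from samples. Section 7.3 shows that recovering the reduced program from small pedigrees requires further assumptions.

# Appendix

## A. Success Rates and the Proof of Lemma 3.1

The argument is the $L^2$ proof of de Finetti's theorem. It rests on the following consequence of the support condition.

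**(A.1)** Let $A$ be finite and closed. Consider pairwise disjoint runs of given tests at given tuples in $A$, with all internal nodes outside $A$. The joint distribution of their indicators and the observations in $A$ does not depend on the runs chosen.

Indeed, $A$ and the internal nodes form a closed set whose isomorphism type over $A$ is fixed. Further runs, avoiding any given finite set, are always available because indices range over $\mathbb Z$.

*Existence of success rates.* Take $m+m'$ disjoint runs of $T$ at $\mathbf x$. Let $\bar I$ and $\bar I'$ be the average indicators of the first $m$ and the last $m'$. The indicators are exchangeable by (A.1), so

$$\mathbb E(\bar I-\bar I')^2=\tfrac12\,\mathbb E(I_1-I_2)^2\Big(\frac1m+\frac1{m'}\Big)\le\frac1m+\frac1{m'}.$$

Any two finite families of disjoint runs can be compared through an arbitrarily large third family disjoint from both. So there is one variable $\varphi_T(\mathbf x)$, with values in $[0,1]$, that lies within $m^{-1/2}$ in $L^2$ of every average over $m$ disjoint runs.

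*Replacement.* In the situation of (A.1), let $X$ be a bounded function of the observations in $A$. Replace each indicator by an average over many new disjoint runs, and pass to the limit. This gives

$$\mathbb E\Big[X\prod_jI_j\Big]=\mathbb E\Big[X\prod_j\varphi_{T_j}(\mathbf x_j)\Big]. \tag{A.2}$$

The value is also the same if only some of the indicators are replaced.

*Part 1.* By replacement, $I-\varphi_T(\mathbf x)$ is orthogonal to every product of such an $X$ with success rates of tuples in $A$. These products form a multiplicative class generating $\mathcal F_A$. The monotone class theorem gives the claim.

*Part 2.* Expand $\mathbb E(\varphi_{TT'}-\varphi_T\varphi_{T'})^2$. By (A.2), each of the three expectations equals the probability that two disjoint runs of $TT'$ both succeed. So the square has expectation $0$. A test at a reordered subtuple is a test at the whole tuple with some inputs unused, and the same runs compute both success rates.

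*Part 3.* Take a run of $T$ at $\mathbf u$ with internal nodes outside $A'$ and indicator $I$. By part 1, $J\varphi_T(\mathbf u)=\mathbb E[JI\mid\mathcal F_{A'}]$. The product $JI$ is the indicator of a run of $T'$ at $\mathbf x$ with internal nodes outside $A$. Apply part 1 again.

*Part 4.* Approximate finitely many success rates in $A$ and $A'$ by averages over pairwise disjoint runs whose internal nodes avoid $A\cup A'$. Together with their runs, $A$ and $A'$ remain disjoint closed sets. Their observations are independent, and independence passes to the limit.

Finally, $\sigma$ preserves the distribution of $(Y_v)_{v\in U}$ and maps disjoint runs to disjoint runs. So it preserves the joint distribution of the types. $\square$
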